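# A critical particle number for maximum likelihood training of prior variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuntz et al. (2023) proposed three particle algorithms for fitting latent variable models and used them to learn the variances of Gaussian priors. Here, we ask how many particles this takes if the algorithms are left running. In continuous time, two of them drive the variance to zero however many particles they are given. The third, particle gradient descent, has a stationary law if and only if the particle number exceeds an explicit threshold, set by the marginal likelihood's slope at zero variance. The threshold survives discretization: below it, the stationary variance estimate scales as the square root of the step size, and we identify its limit law. For bias-free neural networks with one variance per layer, no particle number suffices. None of these results requires log-concavity.

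## 1 INTRODUCTION

A common use of empirical Bayes is to let the data $y$ decide how strongly to regularize. We give the latent variables $x\in\mathbb R^D$ a Gaussian prior of unknown scale,
$$p_\theta(x,y):=\mathcal N(x;0,\sigma^2I_D)\,g(x),\qquad \sigma:=e^\theta,\quad g(x):=p(y|x),\tag{1}$$
and look for the $\theta$ that maximizes the marginal likelihood $p_\theta(y)$.

Kuntz et al. (2023) tackle such problems by evolving $\theta$ together with $N$ particles. Stack these into $X=(X^1,\dots,X^N)\in\mathbb R^n$, and set
$$n:=ND,\qquad V(X):=\sum_{i=1}^N\log g(X^i),\qquad S:=|X|^2/\sigma^2 .$$
In the small-step limit (their App. G), the particles follow
$$dX_t=[\nabla V(X_t)-X_t/\sigma_t^2]\,dt+\sqrt2\,dW_t,\tag{2}$$
where $W$ is a Brownian motion. The parameter follows one of three rules:

- **(PGD)** particle gradient descent, $\dot\theta=\gamma(S-n)/N$;
- **(PQN)** particle quasi-Newton, $\dot\theta=(S-n)/(2S)$;
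- **(PMGD)** particle marginal gradient descent, $\sigma^2=|X|^2/n$.

Here, $\gamma>0$ is a preconditioner: $\gamma=1$ in their Alg. 1 and $\gamma=1/D$ under their rescaling heuristic. One runs the system to stationarity and reports its final state or the time averages
$$\bar\theta_t:=\frac1t\int_0^t\theta_s\,ds,\qquad \bar q_t:=\frac1{tN}\sum_{i=1}^N\int_0^t\delta_{X_s^i}\,ds.$$

It is not obvious that there is a stationary regime to reach. A tight particle cloud lowers $\sigma$, and a low $\sigma$ tightens the cloud. The marginal likelihood does little to stop this because it levels off as $\theta\to-\infty$:
$$p_\theta(y)=g(0)\left[1+\tfrac12D\kappa\sigma^2+O(\sigma^4)\right],\qquad\kappa:=\frac{\Delta g(0)}{D\,g(0)}.\tag{3}$$
So we ask: 'How many particles does it take to keep the variance from collapsing?'. For PQN and PMGD, no number is enough. For PGD, the answer is exactly
$$N\kappa>2\gamma .$$

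**Related literature and contributions.** Kuntz et al. (2023) treat finite $N$ as a source of bias, and argue informally in their App. G that the three algorithms share a stationary law. Their standing assumption of bounded super-level sets fails for (1) by (3), although their Sec. 3.2 applies the algorithms to priors of this type. Long-time, finite-particle guarantees have since been proved under strong log-concavity or contractivity conditions (Caprio et al., 2025; Zhang and Akyildiz, 2026). These do not cover (1), whose log-density is unbounded above and has a non-Lipschitz gradient. Akyildiz et al. (2025) add noise to the $\theta$-update so that the stationary $\theta$-marginal is proportional to $p_\theta(y)^N$. For (1), this is not integrable for any $N$.

The closest earlier result we know of is that of Hobert and Casella (1996), who showed that improper posteriors for variance components yield null Gibbs chains whose output can look healthy. There, the invariant measure is explicit. PGD is degenerate and non-reversible, has no known invariant density, and turns out to be stable in cases where the Bayesian analogue is not. Lower bounds on $N$ also arise for affine-invariant ensemble samplers (Garbuno-Inigo et al., 2020; Tan and Chen, 2026), where they depend on the dimension rather than the data. Chen et al. (2023) study noise-induced collapse in stochastic gradient descent. The constant $\kappa$ is, up to scale, the classical score for testing whether a variance component vanishes (Chesher, 1984).

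Our proofs borrow three ideas: perturbed test functions (Papanicolaou et al., 1977), semimartingale criteria for passage times (Aspandiiarov et al., 1996), and the link between scale symmetries and conserved quantities in gradient dynamics (Kunin et al., 2021). With them:

1. We classify PGD as transient, null recurrent, or positive recurrent for every $N$, and find the tail exponent of its stationary law (Thrm. 1).
2. We show that the same threshold governs the discrete algorithm as its step size vanishes, and find the limit law of its estimates below the threshold (Thrm. 2).
3. We prove that PMGD collapses in finite time and PQN at an explicit exponential rate (Thrm. 3).
4. We give a necessary condition for stationarity with several variances, which the neural network of Kuntz et al. (2023) violates for every $N$ (Thrm. 4).

**Setting, notation, and assumptions.** Throughout, $g$ is smooth and positive, $Z_t:=(\theta_t,X_t)$ starts at an arbitrary deterministic point, and $\mathcal L$ is its generator. A stationary law is an invariant probability measure. The letters $c,C$ denote positive constants that may change between lines and depend on the model, $N$, $\gamma$, and any fixed exponents, but never on the step size. Except in Sec. 4, we assume the following.

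**Assumption 1.** $x\cdot\nabla\log g(x)\le C-c\,(|x|+|\nabla\log g(x)|^2)$ for all $x$.

This only constrains $g$'s tails. It holds if $\nabla\log g$ is Lipschitz and either $x\cdot\nabla\log g(x)\le C-c|x|^2$ or $g$ is log-concave and integrable (e.g., full-rank linear regression, or logistic regression with overlapping classes). It implies that $V$ satisfies the same inequality, that $|\nabla V|\le C(1+|X|)$, and that $X\cdot\nabla V\le C|X|$.

## 2 THE THRESHOLD FOR PARTICLE GRADIENT DESCENT

Let
$$\varepsilon:=\gamma/N,\qquad\rho:=N\kappa/\gamma .$$
PGD's variance estimate is an exponential moving average of the cloud's second moment:
$$\tfrac{d}{dt}\sigma^2=2\varepsilon\,(|X|^2-n\sigma^2).\tag{4}$$
When $\sigma$ is small, the drift in (2) is huge. However, Itô's formula shows that it cancels exactly in $u:=\theta+\varepsilon|X|^2/2$:
$$du=\varepsilon X\cdot\nabla V\,dt+\sqrt2\,\varepsilon X\cdot dW.\tag{5}$$
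Hence, $\tau:=e^u\ge\sigma$ is a slowly varying proxy for $\sigma$. Averaging (5)'s coefficients over the posterior suggests that, for small $\tau$, $u$ has generator
$$\mathcal A:=n\varepsilon^2\tau^2(\partial_u^2+\rho\,\partial_u).\tag{6}$$
Under $\mathcal A$, $1/\tau$ is a multiple of a Bessel process of dimension $2-\rho$. Such a process escapes to infinity if its dimension exceeds two, and returns in finite mean time only if its dimension is negative. This heuristic gives the right answer:

**Theorem 1.** *Under Assumpt. 1, PGD does not explode, and:*

*(a) If $\rho<0$, then $\sigma_t\to0$ almost surely.*

*(b) If $0\le\rho\le2$, then PGD is Harris recurrent but has no stationary law.*

*(c) If $\rho>2$, then PGD is Harris recurrent and has a unique stationary law $\mu$. For $a\ge0$, $\mu(\sigma^{-a})<\infty$ if and only if $a<\rho-2$.*

*In cases (a,b), $\bar\theta_t\to-\infty$ and $\bar q_t\to\delta_0$ almost surely. In case (c), they converge almost surely to the corresponding $\mu$-averages.*

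See App. B for a proof. If $\kappa<0$, then zero variance is a local maximum of the marginal likelihood, and (a) is unsurprising. If $\kappa>0$, it is a local *minimum*, yet PGD's time averages converge to it unless
$$N>N_c:=2\gamma/\kappa .$$
Moreover, the learned regularization weight $\sigma^{-2}$ has a finite stationary mean only if $N>2N_c$.

**Example 1.** Let $y=x+\xi$ with $\xi\sim\mathcal N(0,s^2I_D)$, and suppose that $\sigma_*^2:=|y|^2/D-s^2>0$. The marginal likelihood is unimodal with maximizer $\sigma_*^2$, and $\kappa=\sigma_*^2/s^4$. Hence,
$$N_c=2\gamma s^4/\sigma_*^2 .$$
With $\gamma=s=1$ and $\sigma_*^2=0.1$, PGD needs $21$ particles, whatever $D$ is. Changing units so that $y$ and $s$ are ten times larger multiplies $N_c$ by a hundred. The choice $\gamma=1/D$, originally meant to improve conditioning, divides $N_c$ by $D$.

**The discrete algorithm.** With step size $h$, Alg. 1 of Kuntz et al. (2023) moves from $(\theta,X)$ to
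$$\theta'=\theta+h\varepsilon(S-n),\qquad X'=X+h[\nabla V(X)-X/\sigma^2]+\sqrt{2h}\,\xi,\tag{7}$$
where $\xi\sim\mathcal N(0,I_n)$. The Euler scheme inflates the cloud, and this stops the collapse. Below the threshold, it does so at a scale set by $h$:

**Theorem 2.** *Under Assumpt. 1, (7) has a stationary law for all sufficiently small $h$. Let $\mu_h$ be any such law. As $h\to0$:*

*(a) If $\rho>2$, then $\mu_h\to\mu$ weakly.*

*(b) If $\rho\le2$, then $\sigma\to0$ in $\mu_h$-probability.*

*(c) If $\rho<2$, then, under $\mu_h$ and with convergence of all moments,*
$$\frac{Nh}{8\gamma\sigma^4}\ \Longrightarrow\ \mathrm{Gamma}\left(\frac{2-\rho}4,\,1\right).$$

See App. C for a proof. For instance, with $N=10$ and the values in Ex. 1, the stationary variance estimate is asymptotically distributed as $\sqrt{5h/(4\Gamma)}$, where $\Gamma\sim\mathrm{Gamma}(1/4,1)$. The maximum likelihood estimate is $0.1$. Decreasing $h$, the usual cure for discretization bias, sends the estimate to zero.

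## 3 THE QUASI-NEWTON AND MARGINAL ALGORITHMS

PQN and PMGD are less sensitive to ill-conditioning than PGD. For (1), they pay for this in the long run:

**Theorem 3.** *Suppose that Assumpt. 1 holds and $X_0\ne0$.*

*(a) For every $N$, PMGD reaches $\sigma=0$ in finite expected time.*

*(b) If $ND\ge3$, then PQN does not explode, and $e^{t/(ND-2)}\sigma_t$ converges almost surely to a finite, positive limit.*

See App. D for a proof. The rate in (b) does not depend on the data. To see where it comes from, rewrite PQN's rule as
$$\tfrac{d}{dt}\sigma^{-2}=n/|X|^2-\sigma^{-2}.\tag{8}$$
PGD averages empirical variances, while PQN averages empirical precisions. Under the prior, the former are unbiased, but the latter are too large by a factor of $n/(n-2)$. Once $\sigma$ is small, this bias outweighs the $O(\sigma^2)$ signal in (3). In particular, for $N\kappa>2\gamma$, PGD is the only one of the three algorithms with a stationary law.

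## 4 SEVERAL VARIANCES AND NEURAL NETWORKS

Now split $x$ into blocks $x_1,\dots,x_J$ of dimensions $D_1,\dots,D_J$. Give each its own prior scale $\sigma_j=e^{\theta_j}$ and preconditioner $\gamma_j$. Then (2,4,5) hold blockwise, with $X_j$ stacking the particles' $j$th blocks, $n_j:=ND_j$, and $\varepsilon_j:=\gamma_j/N$. Writing $\Delta_j$ for the Laplacian in $x_j$, set
$$\rho_j:=\frac{N\,\Delta_jg(0)}{\gamma_jD_j\,g(0)}.$$

**Theorem 4.** *Suppose that $\nabla\log g$ grows at most polynomially and PGD does not explode. If $\sum_j\max(\rho_j,0)<2$, then PGD has no stationary law, and the fraction of time it spends in any compact set tends to zero almost surely.*

See App. E for a proof.

**Example 2.** Take a bias-free tanh network with a softmax output and $J\ge2$ layers, and let $x_j$ be layer $j$'s weights. The case $J=2$ is the model in Kuntz et al. (2023, Sec. 3.2).

Backpropagation gives $|\nabla_j\log g|\le C\prod_{i>j}|x_i|$. Because the prior's drift points inwards, induction from the last layer to the first shows that no $X_j$ explodes. By (4), neither does any $\theta_j$.

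The network's logits vanish whenever one layer's weights do. Hence, $g$ is constant in $x_j$ when the other blocks are zero, and every $\rho_j$ vanishes. So PGD has no stationary law for any dataset, particle number, or diagonal preconditioner.

## 5 DISCUSSION

When the parameter is a prior variance, the particle number decides whether there is a stationary phase at all. Three algorithms with the same mean-field fixed points then behave in three different ways. For PGD, the threshold can be computed in advance from the gradient and Laplacian of $\log g$ at the origin, and it can be lowered by decreasing $\gamma$.

Two questions seem worth pursuing. The first is a sharp criterion for $J\ge2$, which would have to account for partial collapses. The second is whether methods that transport the particles as $\theta$ moves (Sharrock and Akyildiz, 2026) remove the threshold when the transport is only approximate.

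**Limitations.** Our results concern $t\to\infty$ with $N$ fixed. When the data strongly favour a positive variance, we expect the first collapse to take a time exponential in $N$, although we do not prove this. There is therefore no conflict with the $500$-step experiments of Kuntz et al. (2023). Thrms. 3 and 4 cover continuous time only, and the results for PGD and PQN are specific to the log-scale parametrization. Lastly, Thrm. 1(c) does not say how close $\mu$ is to the maximum likelihood solution.

### References

- Akyildiz, Ö. D., Crucinio, F. R., Girolami, M., Johnston, T., and Sabanis, S. (2025). Interacting particle Langevin algorithm for maximum marginal likelihood estimation. *ESAIM Probab. Stat.* 29.
- Aspandiiarov, S., Iasnogorodski, R., and Menshikov, M. (1996). Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant. *Ann. Probab.* 24.
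- Caprio, R., Kuntz, J., Power, S., and Johansen, A. M. (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *JMLR* 26.
- Chen, F., Kunin, D., Yamamura, A., and Ganguli, S. (2023). Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*.
- Chesher, A. (1984). Testing for neglected heterogeneity. *Econometrica* 52.
- Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.
- Garbuno-Inigo, A., Nüsken, N., and Reich, S. (2020). Affine invariant interacting Langevin dynamics for Bayesian inference. *SIAM J. Appl. Dyn. Syst.* 19.
- Glynn, P. W. and Zeevi, A. (2008). Bounding stationary expectations of Markov processes. *IMS Collections* 4.
- Hobert, J. P. and Casella, G. (1996). The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *JASA* 91.
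- Ichihara, K. and Kunita, H. (1974). A classification of the second order degenerate elliptic operators and its probabilistic characterization. *Z. Wahrsch. Verw. Gebiete* 30.
- Ikeda, N. and Watanabe, S. (1989). *Stochastic Differential Equations and Diffusion Processes*, 2nd ed. North-Holland.
- Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D., and Tanaka, H. (2021). Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*.
- Kuntz, J., Lim, J. N., and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*. arXiv:2204.12965.
- Meyn, S. P. and Tweedie, R. L. (1993). Stability of Markovian processes II and III. *Adv. Appl. Probab.* 25.
- Papanicolaou, G. C., Stroock, D. W., and Varadhan, S. R. S. (1977). Martingale approach to some limit theorems. *Duke Turbulence Conference*.
- Sharrock, L. and Akyildiz, Ö. D. (2026). Posterior connections: A geometric framework for maximum marginal likelihood estimation. arXiv:2612.07249.
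- Tan, H. Y. and Chen, Y. (2026). Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants. arXiv:2609.03326.
- Tweedie, R. L. (1994). Topological conditions enabling use of Harris methods in discrete and continuous time. *Acta Appl. Math.* 34.
- Zhang, J. J. and Akyildiz, Ö. D. (2026). Particle-based generalised stochastic optimisation. arXiv:2608.02844.

## A TOOLS FOR PARTICLE GRADIENT DESCENT

In this appendix, PGD has $J$ blocks and does not explode, and $\nabla\log g$ grows at most polynomially. We write $u=(u_j)_j$, $\tau=(\tau_j)_j$, $\partial_j=\partial/\partial u_j$, and
$$\mathcal A:=\sum_jn_j\varepsilon_j^2\tau_j^2(\partial_j^2+\rho_j\partial_j).$$

### A.1 Standard facts

**(F1)** *From any point, any non-empty open set has positive probability at some rational time.* By the support theorem (Ikeda and Watanabe, 1989, Sec. VI.8), it suffices to steer the system there by choosing $X$'s path. Move $X$ to a point where each $|X_j|^2/n_j$ equals the target $\sigma_j^2$, wait for (4) to equilibrate, and then move $X$ quickly to its own target.

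**(F2)** *A probability measure $\nu$ with $\nu(\mathcal Lf)=0$ for all $f\in C_c^\infty$ is stationary.* This is Echeverría's theorem (Ethier and Kurtz, 1986, Thrm. 4.9.17). By the martingale law of large numbers, almost surely every vague limit of the occupation measures satisfies these equations. So, if there is no stationary law, the fraction of time spent in any compact set tends to zero almost surely.

**(F3)** *Suppose that (F1) and the parabolic Hörmander condition hold, and that $F\ge0$ is smooth with compact sub-level sets. If $\mathcal LF\le0$ outside a compact set, the process is Harris recurrent. If $\mathcal LF\le C-f$ for a continuous $f\ge0$ with compact sub-level sets, it also has a unique stationary law $\mu$, $\mu(f)<\infty$, and time averages of continuous $\mu$-integrable functions converge almost surely to their $\mu$-averages.* See Ichihara and Kunita (1974) for the strong Feller property, and Tweedie (1994) and Meyn and Tweedie (1993) for the rest. Hörmander's condition holds here: bracketing the drift twice with a coordinate field of $X_j$ gives a field whose $\theta$-component is $2\varepsilon_j\sigma_j^{-2}\partial_{\theta_j}$.

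### A.2 Averaging near zero variance

The next lemma justifies (6), uniformly in $X$.

**Lemma 1.** *Fix $a\in\mathbb R^J$ and $A>0$, and let $w:=e^{a\cdot u}$. For every smooth $\phi(u)$, there are smooth $\phi^\pm(u,X)$ such that*
$$\pm(\phi^\pm-\phi)\ge-Cw|\tau|^2,\qquad\pm(\mathcal L\phi^\pm-\mathcal A\phi)\le Cw|\tau|^3\tag{9}$$
*for all $X$ and all $u$ at which $|\tau|\le1$ and $\phi$'s derivatives of orders one to four are bounded by $Aw$. The differences $\phi^\pm-\phi$ are quartic polynomials in $X$ without constant term, whose coefficients are bounded by $Cw$ at such $u$. The constant $C$ depends on $\phi$ only through $a$ and $A$.*

*Proof.* For a smooth $\psi(u)$ and a polynomial $P(X)$, (2,5) give
$$\mathcal L\psi=\sum_j\left[\varepsilon_jX_j\cdot\nabla_jV\,\partial_j\psi+\varepsilon_j^2|X_j|^2\partial_j^2\psi\right],$$
$$\mathcal L(\psi P)=-\psi\sum_j\frac{X_j\cdot\nabla_jP}{\sigma_j^2}+\psi\,(\Delta P+\nabla V\cdot\nabla P)+\Big[P\,\mathcal L\psi+2\sum_j\varepsilon_j\partial_j\psi\,X_j\cdot\nabla_jP\Big].\tag{10}$$
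Note that $\sigma_j^{-2}=\tau_j^{-2}e^{\varepsilon_j|X_j|^2}$. Set $Q:=\sum_je^{\varepsilon_j|X_j|^2}|X_j|^2$, so that $|X|^2(1+|X|)^k\le C_kQ$ for every $k$.

With $b:=\nabla V(0)$ and $H:=\nabla^2V(0)$, Taylor's theorem and polynomial growth give
$$\mathcal L\phi=\sum_j\Big[\varepsilon_j\partial_j\phi\Big(b_j\cdot X_j+\sum_iX_j\cdot H_{ji}X_i\Big)+\varepsilon_j^2\partial_j^2\phi\,|X_j|^2\Big]+O(w|X|Q).$$
Write the sum as $\sum_k\psi_k(u)P_k(X)$, where each $P_k$ is one of $b_j\cdot X_j$, $X_j\cdot H_{ji}X_i$, and $|X_j|^2$. Let $d_{kj}$ be $P_k$'s degree of homogeneity in $X_j$, and define
$$r_k:=\Big(\sum_jd_{kj}\tau_j^{-2}\Big)^{-1},\qquad\hat\phi:=\phi+\sum_kr_k\psi_kP_k .$$
Each $r_k$ is $O(|\tau|^2)$, as are its $u$-derivatives. We apply (10) to $r_k\psi_kP_k$ and examine the three terms.

The first equals $-\psi_kP_k$ up to an error of at most
$$Cw|P_k|\max_{j:d_{kj}>0}\big(e^{\varepsilon_j|X_j|^2}-1\big)\le Cw|X|Q,$$
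where we used $|P_k|\le C|X|(1+|X_j|)$ whenever $d_{kj}>0$. The second and third equal their values at $X=0$ up to $O(w|\tau|^2|X|+w|X|Q)$. Summed over $k$, those values are
$$\sum_j\tau_j^2\left[\varepsilon_j(|b_j|^2+\operatorname{tr}H_{jj})\,\partial_j\phi+n_j\varepsilon_j^2\partial_j^2\phi\right]=\mathcal A\phi,$$
because $|b_j|^2+\operatorname{tr}H_{jj}=N\Delta_jg(0)/g(0)=n_j\varepsilon_j\rho_j$. Hence,
$$|\mathcal L\hat\phi-\mathcal A\phi|\le Cw(|\tau|^2|X|+|X|Q).$$

Let $B:=w|\tau||X|^4$ and $\phi^\pm:=\hat\phi\pm B$. Since $\sum_j|X_j|^2/\sigma_j^2\ge Q/|\tau|^2$, (10) gives
$$|\mathcal L\hat\phi-\mathcal A\phi|+\mathcal LB\le w\left[C\big(|\tau|^2|X|+|\tau||X|^2+|X|Q\big)-4|X|^2Q/|\tau|\right].$$
For a large enough constant $K$, the bracket is non-positive if $|X|\ge K|\tau|$, as $Q\ge|X|^2$. If $|X|\le K|\tau|$, it is $O(|\tau|^3)$. This proves the second bound in (9). The first follows from
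$$|\hat\phi-\phi|\le Cw|\tau|^2(|X|+|X|^2)\le B+Cw|\tau|^2.\qquad\square$$

### A.3 Ruling out stationary laws

**Lemma 2.** *Let $U$ be open and not dense, $f\ge0$ continuous, and $F_1,F_2$ smooth. Suppose that, on $\bar U$,*
$$\mathcal LF_1\ge0,\qquad F_2\ge0,\qquad\mathcal LF_2\le Cf,\qquad F_1\le\eta F_2+C_\eta\quad\forall\eta>0 .$$
*Suppose also that $F_1\le0$ on $\partial U$ and that $O:=U\cap\{F_1>0\}$ is non-empty. Then no stationary law $\mu$ has $\mu(f)<\infty$.*

*Proof.* Suppose that $\mu$ does. We may assume that $f\ge1$. Let $T$ be the exit time from $U$, and $\Phi(z):=\mathbb E_z\int_0^Tf(Z_t)\,dt$.

By (F1), $\mu(U^c)>0$ and $\mathbb P_\mu(Z_0\notin U,Z_s\in O)>0$ for some $s>0$. Consider the two-sided stationary process and the events $E_k:=\{Z_0\notin U;\ Z_s,\dots,Z_{ks}\in U\}$. Shifting each $E_k$ back in time by $ks$ makes them disjoint. Hence,
$$\mathbb E_\mu[\Phi(Z_s);Z_0\notin U]\le\sum_{k\ge1}\mathbb E_\mu\Big[1_{E_k}\int_{ks}^{(k+1)s}f(Z_t)\,dt\Big]\le s\,\mu(f)<\infty .$$
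So $\Phi(z)<\infty$ for some $z\in O$, and $T<\infty$ almost surely from $z$.

Let $T_k$ be the minimum of $T$, $k$, and the exit time from the ball of radius $k$. Dynkin's formula gives $\mathbb E_zF_2(Z_{T_k})\le F_2(z)+C\Phi(z)$, and then
$$F_1(z)\le\mathbb E_z[F_1(Z_{T_k});T_k<T]\le\eta\,[F_2(z)+C\Phi(z)]+C_\eta\,\mathbb P_z(T_k<T).$$
Letting $k\to\infty$ and then $\eta\to0$ contradicts $F_1(z)>0$. $\square$

## B PROOF OF THEOREM 1

Assumpt. 1 gives $\mathcal L|X|^2\le C$. Together with (4), this rules out explosion. We will use $\mathcal A\tau^{-a}=n\varepsilon^2a(a-\rho)\tau^{2-a}$ and the following lemma, proved at the end of this appendix.

**Lemma 3.** *For PGD, and for PQN if it does not explode, almost surely $\liminf_{t\to\infty}(\sigma_t+|X_t|)=0$ and $\int_0^t|X_s|^4ds=O(t)$.*

**Transience for $\rho<0$.** Apply Lem. 1 with $\phi=w=\tau^a$, where $0<a<-\rho$. For some $t_0>0$, we get $\phi^+\ge\tau^a/2$ and $\mathcal L\phi^+\le0$ on $\{\tau\le t_0\}$. So, from a state $z$ with $\tau<\eta\le t_0$, the probability that $\tau$ ever reaches $\eta$ is at most $2\phi^+(z)/\eta^a$. By Lem. 3, the process visits states at which $\tau$ and $\phi^+$ are arbitrarily small. The strong Markov property then gives $\sigma_t\le\tau_t\to0$ almost surely.

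**Recurrence for $\rho\ge0$.** For $G:=\sigma^4+|X|^8$, (4) and Assumpt. 1 give
$$\mathcal LG\le C\sigma^2|X|^2+C|X|^6-c\sigma^4-c|X|^7-8|X|^8/\sigma^2 .$$
It follows that
$$\mathcal LG\le C-c(\sigma^4+|X|^7)\ \text{ everywhere},\qquad\mathcal LG\le C\sigma^3\ \text{ if }\sigma\le1.\tag{11}$$
The first bound is Young's inequality. For the second, the positive terms are $O(\sigma^3)$ if $|X|^2\le K\sigma$, and are otherwise dominated by the last term once $K$ is large.

Apply Lem. 1 with $w=1$ and a smooth $\phi$ equal to $\log(-u)$ for $u\le-2$. For small $t_0$, we get $\phi^+\ge\phi/2>0$ and $\mathcal L\phi^+\le-c\tau^2/u^2$ on $\{\tau\le t_0\}$. Let $\chi(u)\in[0,1]$ be smooth, equal to one for $\tau\le t_0/2$ and to zero for $\tau\ge t_0$. Then
$$F:=\chi\phi^++G\tag{12}$$
is non-negative with compact sub-level sets. On the strip $t_0/2\le\tau\le t_0$, the product rule and $\chi\mathcal L\phi^+\le0$ give $\mathcal L(\chi\phi^+)\le C(1+|X|^6)$. By (11), $\mathcal LF\le0$ whenever $G$ is large or $\tau$ is small. That is, $\mathcal LF\le0$ outside a compact set, and (F3) applies.

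**Stationarity for $\rho>2$.** Let $0<a<\rho-2$, and repeat the construction (12) with $\phi=w=\tau^{-a-2}$. Now $\mathcal L\phi^+\le-c\tau^{-a}$ for small $\tau$, so
$$\mathcal LF\le C-c(\tau^{-a}+\sigma^4+|X|^7).$$
By (F3), $\mu$ exists, is unique, and integrates $\tau^{-a}+\sigma^4+|X|^7$.

For any smooth $\psi$ with $\psi'$ compactly supported, stationarity of $\psi(\theta_t)$ gives $\mu(\psi'(\theta)(S-n))=0$. Hence, $\mathbb E_\mu[S\,|\,\theta]=n$, and $|X|^2\le2n\sigma^2$ with conditional probability at least one half. On that event, $\tau\le C\sigma$ if $\sigma\le1$. So $\mu(\sigma^{-a})\le1+C\mu(\tau^{-a})<\infty$. In particular, $\theta$ is $\mu$-integrable, and (F3) gives the convergence of $\bar\theta_t$ and $\bar q_t$.

**Sharpness.** For $\rho<2$, there is no stationary law by Thrm. 4 with $J=1$, whose proof uses only App. A. For $\rho\ge2$, apply Lem. 1 to
$$\phi_1:=\tau^{-\rho}-\tau^{1/2-\rho}\quad(w=\tau^{-\rho}),\qquad\phi_2:=-u\,\tau^{-\rho}\quad(w=\tau^{-\rho-1}).$$
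We have $\mathcal A\phi_1=\tfrac12n\varepsilon^2(\rho-\tfrac12)\tau^{5/2-\rho}$ and $\mathcal A\phi_2=n\varepsilon^2\rho\,\tau^{2-\rho}$. So, on $\{\tau\le t_0\}$ with $t_0$ small,
$$\mathcal L\phi_1^-\ge0,\qquad\phi_1^-\le2\tau^{-\rho},\qquad\mathcal L\phi_2^+\le C\tau^{2-\rho},\qquad\phi_2^+\ge\tfrac12|u|\tau^{-\rho}.$$
Lem. 2 applies with $U=\{\tau<t_0\}$, $f=\tau^{2-\rho}$, $F_2=\phi_2^+$, and $F_1=\phi_1^--2t_0^{-\rho}$, which is positive at $X=0$ for small $\tau$. If $\rho=2$, it shows that there is no stationary law. If $\rho>2$, it shows that $\mu(\sigma^{2-\rho})\ge\mu(\tau^{2-\rho})=\infty$.

**Time averages for $\rho\le2$.** By (4), $\frac d{dt}\sigma^4\le C|X|^4-c\sigma^4$. So Lem. 3 gives, almost surely,
$$\sigma_t^4+\int_0^t(\sigma_s^4+|X_s|^4)\,ds=O(t).\tag{13}$$
By (F2) and (13), the fraction of time spent in $\{\sigma\ge\eta\}$ tends to zero for every $\eta>0$. Using (13) again, $t^{-1}\int_0^t\sigma_s^2ds\to0$. Jensen's inequality now gives $\bar\theta_t\to-\infty$. Integrating (4) gives $t^{-1}\int_0^t|X_s|^2ds\to0$, whence $\bar q_t\to\delta_0$. $\square$

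*Proof of Lemma 3.* The process $|X|^2$ has martingale part $\sqrt8\,|X|\,dB$ for a scalar Brownian motion $B$, and drift at most $C_0-c_0\sqrt{1+|X|^2}$. Let
$$dR=(C_0-c_0\sqrt{1+R})\,dt+\sqrt{8R}\,dB,\qquad R_0\ge|X_0|^2.$$
This equation has a Lipschitz drift and a $\tfrac12$-Hölder diffusion coefficient, so $|X_t|^2\le R_t$ by the comparison theorem (Ikeda and Watanabe, 1989, Thrm. VI.1.1). For large $C_0$, $R$ is an ergodic diffusion on $(0,\infty)$ whose stationary law has all its moments. This gives the second claim.

Both algorithms satisfy $\frac d{dt}\sigma^2\le k(R/n-\sigma^2)$ for some $k>0$; for PQN, use $1-n/S\le S/n-1$. So it suffices to show that
$$\Psi_t:=R_t+\int_0^te^{-k(t-s)}R_s\,ds$$
has lower limit zero. Take $R$ stationary and two-sided, and extend the integral to $-\infty$. Then $\Psi$ is finite, stationary, and ergodic. Its essential infimum is zero, because $R$ stays below any level for any length of time with positive probability. So $\liminf_t\Psi_t=0$ almost surely for almost every $R_0$, and we may pick such an $R_0\ge|X_0|^2$. $\square$

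## C PROOF OF THEOREM 2

Let $\mathcal P$ be the kernel of (7), $\lambda:=h/\sigma^2$, and $m:=(1-\lambda)X+h\nabla V$, so that $X'=m+\sqrt{2h}\,\xi$. For $\beta>0$,
$$\mathbb E\,e^{-\beta|X'|^2/2}=(1+2h\beta)^{-n/2}\exp\left(-\frac{\beta|m|^2}{2(1+2h\beta)}\right).\tag{14}$$

For $f\ge0$, let $\langle f\rangle$ denote either $\mu_h(f)$ or $\limsup_KK^{-1}\sum_{k<K}\mathcal P^kf(z)$ for a fixed $z$. We show below that, for fixed integer $k\ge1$ and real $r\ge0$, all $M\ge2$, and all small $h$,
$$\langle\lambda^k\rangle\le2h^{k/5},\tag{15}$$
$$\langle|X|^k\rangle\le C,\qquad\langle\sigma^{-r}(1+S+\lambda)^k\rangle\le C(1+\langle\sigma^{-r}\rangle),\qquad\langle1_{\theta>M+1}\rangle\le C/M.\tag{16}$$
We also show that the moments $M_r:=\mu_h(\sigma^{-r})$, which are finite by (15), satisfy
$$\Big|(a-\rho)M_{a-2}-\frac h{2\varepsilon}M_{a+2}\Big|\le C\eta\,(1+M_{a-2}+hM_{a+2})+C_\eta\,\mu_h(\sigma>\eta)^{1/2}\tag{17}$$
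for fixed $a\ge2$, all $\eta\in(0,1]$, and all small $h$. Here, $C$ does not depend on $\eta$.

*Proof of Theorem 2.* By (15,16), the chain's Cesàro averages are tight for each small $h$. The kernel is Feller, so their limit points are stationary.

Let $d$ be the drift of $(\theta,X)$. For $f\in C_c^\infty$, Taylor's theorem gives
$$|h^{-1}(\mathcal Pf-f)-\mathcal Lf|\le Ch(1+|d|^2)\le Ch(1+S^2+|X|^2)+C\lambda S.$$
By (15,16), $\mu_h(\mathcal Lf)\to0$. By (F2), every vague limit of $\mu_h$ is then either zero or a multiple of a stationary law of the diffusion.

If $\rho>2$, take $2<a<\rho$. The two terms on (17)'s left-hand side then have the same sign, and fixing a small $\eta$ shows that $M_{a-2}$ is bounded. With (16), this makes $(\mu_h)$ tight, and (a) follows from Thrm. 1(c).

If $\rho\le2$, all vague limits vanish by Thrm. 1. By (16), mass can only escape to $\theta=-\infty$, which proves (b).

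For (c), let $Y:=h/(8\varepsilon\sigma^4)$. Take $a=4k+2$ in (17) and multiply by $(h/8\varepsilon)^k$:
$$|(4k+2-\rho)\mu_h(Y^k)-4\mu_h(Y^{k+1})|\le C\eta\,[1+\mu_h(Y^k)+\mu_h(Y^{k+1})]+o(1).$$
Because $\eta$ is arbitrary, induction from $k=0$ gives
$$\mu_h(Y^k)\to\prod_{i=0}^{k-1}\Big(i+\frac{2-\rho}4\Big).$$
These are the moments of the stated gamma law, which they determine. $\square$

To prove (15,16), we use the following comparison principle. If $F,f,s\ge0$ are finite and $\mathcal PF\le F-f+s$, then $\langle f\rangle\le\langle s\rangle$. For Cesàro averages, this follows by telescoping. For stationary laws, it follows by truncating $F$ and applying Fatou's lemma (Glynn and Zeevi, 2008).

*Proof of (15).* Let $\delta:=\sqrt h$, $p:=(1-2\delta)/(2\varepsilon\delta)$, and
$$F_2:=(\lambda/h^{1/5})^p,\qquad F_1:=F_2\,e^{-|X|^2/(2\delta)}.$$
Then $\mathcal PF_2=F_2\,e^{-\delta(1-2\delta)(S-n)}\le2F_2$. So $\mathcal PF_1\le\mathcal PF_2\le2$ if $\lambda\le h^{1/5}$. Suppose instead that $\lambda\ge h^{1/5}$. By (14),
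$$\log\frac{\mathcal PF_1}{F_1}=n\Big[\delta(1-2\delta)-\tfrac12\log(1+2\delta)\Big]+\frac1{2\delta}\Big[|X|^2-2(1-2\delta)\lambda|X|^2-\frac{|m|^2}{1+2\delta}\Big].$$
We use $\tfrac12\log(1+2\delta)\ge\delta-\delta^2$, $(1+2\delta)^{-1}\ge1-2\delta$, and $|m|^2\ge(1-\lambda)^2|X|^2-2h(1+\lambda)|X||\nabla V|$. They give
$$\begin{aligned}\log\frac{\mathcal PF_1}{F_1}&\le-nh+\Big[1-\frac{\lambda^2}{4\delta}\Big]|X|^2+\delta(1+\lambda)|X||\nabla V|\\&\le-\frac h2+\Big[C(1+\lambda^2)-\frac{\lambda^2}{4\delta}\Big]|X|^2\le-\frac h2,\end{aligned}$$
where the last step holds because $\lambda^2/\delta\ge h^{-1/10}$.

As for $F_2$, if $S\ge2n$, then $\mathcal PF_2\le e^{-h/2}F_2$. If $S<2n$ and $\lambda\ge h^{1/5}$, then $|X|^2/\delta\le2nh^{3/10}$, and so $F_2\le2F_1$. Altogether,
$$\mathcal PF_1\le e^{-h/2}F_1+2,\qquad\mathcal PF_2\le e^{-h/2}F_2+4F_1+2 .$$
Hence, $\langle F_2\rangle\le C/h^2$. Since $(C/h^2)^{1/p}\to1$, Jensen's inequality gives (15). $\square$

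*Proof of (16).* We first dispose of the unstable region $\{\lambda>1/2\}$. The updated $\lambda'$ is at most $2\lambda e^{-2\varepsilon\lambda|X|^2}$. So $\lambda'>1/2$ forces $\lambda>1/4$ and $|X|^2\le2/\varepsilon$. Hence,
$$\mathcal P(|X|^k1_{\lambda>1/2})\le C\lambda^k,$$
and $\langle|X|^k1_{\lambda>1/2}\rangle\le C$. By (15) and the Cauchy–Schwarz inequality, any polynomial in $(1/h,\lambda,|X|)$ multiplied by $1_{\lambda>1/2}$ has average $O(h^j)$ for every $j$. It therefore suffices to prove the next two drift inequalities on $\{\lambda\le1/2\}$.

There, for small $h$, Assumpt. 1 and the Gaussian moment formula give
$$|m|^2\le(1-\lambda)|X|^2+h(C-c|X|),\qquad\mathbb E|X'|^{2k}\le|m|^{2k}+Ch(|m|^2+h)^{k-1}.$$
First, these imply that $\mathcal P|X|^{2k}\le|X|^{2k}+h(C-c|X|^{2k-1})$, which proves the first bound in (16).

Second, they imply that $\sigma^{-2k}\mathbb E|X'|^{2k}\le(1-\lambda/2)S^k+C\lambda$. Let $F:=\sigma^{2-r}S^k=\sigma^{2-r-2k}|X|^{2k}$. The exponent $2-r-2k$ is non-positive and $\sigma'\ge e^{-h\varepsilon n}\sigma$, so
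$$\begin{aligned}\mathcal PF&\le F+h\left[CF-\tfrac12\sigma^{-r}S^k+C\sigma^{-r}\right]\\&\le F+h\left[C|X|^{2k}-\tfrac14\sigma^{-r}S^k+C\sigma^{-r}\right].\end{aligned}$$
The last step follows by treating small and large $\sigma$ separately. This proves the second bound.

For the third, let $F:=\max(\theta-M,0)$. Everywhere,
$$\mathcal PF\le F+h\varepsilon(S1_{\theta'>M}-n1_{\theta>M+1}).$$
If $\theta'>M$, then $\theta>M/2$ or $h\varepsilon S>M/2$. So $S1_{\theta'>M}\le e^{-M}|X|^2+2h\varepsilon S^2/M$, and the first two bounds finish the proof. $\square$

*Proof of (17).* Let $\beta:=a\varepsilon$. With $b,H$ as in Lem. 1, set
$$\varphi(X):=\tfrac12\beta^2|X|^2-\beta\big(b\cdot X+\tfrac12X\cdot HX\big),\qquad f:=\tau^{-a}+\sigma^{2-a}\varphi-\frac{a\,h}{2(a+2)}\,\sigma^{-a-2}.$$
By (15,16), $f$ is $\mu_h$-integrable, so $\mu_h(\mathcal Pf-f)=0$.

Suppose first that $\sigma\le1$. Write $\Pi$ for any polynomial in $(S,\lambda)$, and $\mathcal E$ for any term bounded by $\sigma(\sigma^2+\lambda)\Pi$. Note that $|X|\le\sigma\Pi$ and $h=\lambda\sigma^2$.

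By (14), $\mathcal P\tau^{-a}=\tau^{-a}e^{h\Xi}$, where
$$h\Xi=n\left[\beta h-\tfrac12\log(1+2\beta h)\right]-\beta hX\cdot\nabla V-\tfrac\beta2|m-X|^2+\frac{h\beta^2|m|^2}{1+2\beta h}.$$
Since $m-X=-\lambda X+h\nabla V$, we have $\Xi=X\cdot\nabla\varphi-\beta\lambda S/2+\mathcal E$. Moreover, $\tau^{-a}=\sigma^{-a}(1+O(\sigma^2S))$ and
$$\tau^{-a}|e^{h\Xi}-1-h\Xi|\le h^2\Xi^2\max(\tau^{-a},\mathcal P\tau^{-a})\le2h^2\Xi^2\sigma^{-a}.$$
This gives the first line below. The other two follow from $\mathcal P\varphi=\varphi(m)+h\Delta\varphi$ and $(\sigma'/\sigma)^{-r}=e^{-rh\varepsilon(S-n)}$, whose exponent is bounded above for $r\ge0$:
$$\begin{aligned}
h^{-1}(\mathcal P-1)\,\tau^{-a}&=\sigma^{-a}\left[X\cdot\nabla\varphi-\beta\lambda S/2+\mathcal E\right],\\
h^{-1}(\mathcal P-1)(\sigma^{2-a}\varphi)&=\sigma^{-a}\left[-X\cdot\nabla\varphi+\sigma^2(b\cdot\nabla\varphi(0)+\Delta\varphi)+\mathcal E\right],\\
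(\mathcal P-1)\,\sigma^{-a-2}&=\sigma^{-a}\left[-(a+2)\varepsilon\lambda(S-n)+\mathcal E\right].
\end{aligned}$$
Now, $b\cdot\nabla\varphi(0)+\Delta\varphi=n\beta(\beta-\kappa)=n\varepsilon^2a(a-\rho)$. Combining the three lines,
$$\frac{\mathcal Pf-f}{n\varepsilon^2a\,h}=(a-\rho)\sigma^{2-a}-\frac h{2\varepsilon}\sigma^{-a-2}+\sigma^{-a}\mathcal E .$$

On $\{\sigma\le\eta\}$, the remainder is at most $\eta(\sigma^{2-a}+h\sigma^{-a-2})\Pi$. On $\{\sigma>\eta\}$, we have $\lambda\le h/\eta^2$ and $S\le|X|^2/\eta^2$. There, the exact formulas above bound the left-hand side and both main terms by $C_\eta$ times a polynomial in $|X|$. Integrating against $\mu_h$ and applying (16) and the Cauchy–Schwarz inequality gives (17). $\square$

## D PROOF OF THEOREM 3

**PMGD.** Until $X$ hits zero,
$$d|X|=\frac{X\cdot\nabla V-1}{|X|}\,dt+\sqrt2\,dB .$$
The drift is at most $\beta(|X|)$, for some continuous $\beta$ on $[0,\infty)$ that equals a negative constant for large arguments. Define $\psi$ by $\psi(0)=0$ and
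$$\psi'(r)=\int_r^\infty\exp\Big(\int_r^s\beta\Big)\,ds .$$
Then $\psi$ increases to infinity and $\psi''+\beta\psi'=-1$, so $\mathcal L\psi(|X|)\le-1$. By Dynkin's formula, $|X|$ does not escape to infinity, and it hits zero in expected time at most $\psi(|X_0|)$.

**PQN does not explode.** By (2,8),
$$\begin{aligned}\mathcal L|X|^{-1/2}&=\tfrac12|X|^{-1/2}\sigma^{-2}-\tfrac12|X|^{-5/2}\left(n-\tfrac52+X\cdot\nabla V\right),\\ \mathcal L\sigma^{-5/2}&\le\tfrac54n\,\sigma^{-1/2}|X|^{-2}.\end{aligned}$$
By Young's inequality, both mixed terms are at most $\eta|X|^{-5/2}+C_\eta\sigma^{-5/2}$. The term involving $\nabla V$ is at most $\eta|X|^{-5/2}+C_\eta$. Since $n\ge3$ and $\mathcal L(|X|^2+\sigma^2)\le C+\sigma^2$, the function
$$G:=1+|X|^{-1/2}+\sigma^{-5/2}+|X|^2+\sigma^2$$
satisfies $\mathcal LG\le CG$. So $e^{-Ct}G(Z_t)$ is a non-negative local supermartingale and is almost surely bounded. Hence, PQN does not explode, $X$ never vanishes, and
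$$|\theta_t|+\big|\log|X_t|\big|=O(t)\quad\text{almost surely.}\tag{18}$$

**PQN collapses exponentially fast.** Let $z:=\sqrt{S/(n-1)}$ and
$$F:=\sigma^2+\frac{\sigma^3|X|}{\sqrt{n-1}}=\sigma^2(1+\sigma^2z).$$
Using $1-n/S=1-z^{-2}-1/S$ and $X\cdot\nabla V\le C|X|$, we find that
$$\mathcal LF\le-\sigma^2\left[\frac1S+\frac{(z-1)^2(z+1)}{z^2}\right]+C\sigma^3+\frac32\sigma^4z .$$
The bracket is at least $c(1+z)$ for all $z>0$. So $\mathcal LF\le-cF$ on $\{\sigma\le s_0\}$ for some $s_0>0$, and $e^{ct}F(Z_t)$ is a supermartingale until $\sigma$ reaches $s_0$. From a state with $\sigma<s_0$, the probability that this ever happens is at most $F/s_0^2$. By Lem. 3, $F(Z_t)$ takes arbitrarily small values. The strong Markov property then gives $\sigma_t^2=O(e^{-ct})$ almost surely.

**The rate.** Let $I_t:=\int_0^tS_s^{-1}ds$. Then $\theta_t=\theta_0+(t-nI_t)/2$, and $I_t=O(t)$ by (18). By Itô's formula,
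$$\begin{aligned}d(\sigma^2\log|X|)=\Big[\frac{n-2}S-1\Big]dt&+\sigma^2\Big[\frac{X\cdot\nabla V}{|X|^2}+\Big(1-\frac nS\Big)\log|X|\Big]dt\\&+\sqrt2\,\sigma^2\,\frac{X\cdot dW}{|X|^2}.\end{aligned}$$
The second drift term and the martingale's quadratic variation rate, $2\sigma^2/S$, are both $O(e^{-ct}(1+1/S))$. This is integrable over time because $I_t=O(t)$. Also, $\sigma_t^2\log|X_t|\to0$ by (18). So $(n-2)I_t-t$ converges almost surely to a finite limit, and hence so does $\theta_t+t/(n-2)$. $\square$

## E PROOF OF THEOREM 4

We apply Lem. 2 on a region in which the $\tau_j$ are small and comparable. Pick $a_j>\max(\rho_j,0)$ with $\sum_ja_j<2$. Then pick $\alpha\in(0,1)$ with $a_j-\alpha>\max(\rho_j,0)$ for all $j$.

The function $\Lambda_j(a):=n_j\varepsilon_j^2a(a-\rho_j)$ is positive and increasing for $a>\max(\rho_j,0)$. So $w:=\prod_j\tau_j^{-a_j}$ satisfies
$$cw|\tau|^2\le\mathcal Aw=w\sum_j\Lambda_j(a_j)\tau_j^2\le Cw|\tau|^2 .$$
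For a large $K$, on which $c$ and $C$ will not depend, set
$$\zeta_i:=\tau_i^\alpha\Big(K+\frac1K\sum_{j\ne i}\tau_j^{-\alpha}\Big),\qquad\zeta:=\sum_i\zeta_i,\qquad\phi:=w(1-\zeta).$$
Applying $\mathcal A$ term by term,
$$\begin{aligned}\mathcal A\phi=(1-\zeta)\mathcal Aw&+w\sum_i[\Lambda_i(a_i)-\Lambda_i(a_i-\alpha)]\,\zeta_i\tau_i^2\\&-\frac wK\sum_{i\ne j}[\Lambda_j(a_j+\alpha)-\Lambda_j(a_j)]\,\tau_i^\alpha\tau_j^{2-\alpha}.\end{aligned}$$
The index that maximizes $\tau_i$ also maximizes $\zeta_i$, so $\sum_i\zeta_i\tau_i^2\ge\zeta|\tau|^2/J^2$. Hence,
$$\mathcal A\phi\ge(1-\zeta)\mathcal Aw+w|\tau|^2(c\zeta-C/K).$$
It follows that, for some $\delta\in(0,1)$ and all large $K$, $\mathcal A\phi\ge cw|\tau|^2$ on the closure of $U:=\{\zeta<1+\delta\}$.

On $\bar U$, we have $|\tau|\le CK^{-1/\alpha}$, and $\phi$'s derivatives up to order four are bounded by $Cw$. Fixing $K$ large enough, Lem. 1 gives
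$$\mathcal L\phi^-\ge0\ \text{ on }\bar U,\qquad\phi^-\le w(C|\tau|^2-\delta)\le0\ \text{ on }\partial U.$$
Moreover, $\phi^-=\phi>0$ at points where $X=0$ and the $\tau_j$ are equal and sufficiently small.

On $\bar U$, all ratios $\tau_i/\tau_j$ are bounded by a constant depending on $K$. Apply Lem. 1 to $\psi:=\tau_1^{-2}$ with weight $\psi$. Since $\mathcal A\psi$ is constant, we get $\mathcal L\psi^+\le C_K$ and $\psi^+\ge\psi-C_K$ on $\bar U$. Lastly,
$$\phi^-\le Cw\le C_K\,\psi^{\sum_ja_j/2}\quad\text{on }\bar U,$$
and the exponent is less than one.

So Lem. 2 applies with $F_1=\phi^-$, $F_2=\psi^++C_K$, and $f=1$, and there is no stationary law. The claim about compact sets follows from (F2). $\square$
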